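# Minimax density estimation for biased data with an arbitrary weight in Sobolev spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the estimation of a density on $\mathbb R^d$ or on an orthant from i.i.d. biased observations. The known weight may be any measurable function with values in $[0,\infty]$ whose integral over the unit cube is positive and finite. The density lies in a ball of $W_r^N$, $N>d/r$, and its normalizing constant is bounded above; both bounds must exceed fixed constants. For $1\le r<p<\infty$ and every sample size, we determine the minimax $L_p$ risk up to factors that do not depend on the weight. The risk is a sum of two terms. One is determined by a sum over dyadic cubes, and the other is the cost of the unknown normalizing constant. We deduce a necessary and sufficient condition for uniform consistency, and exact rates for bounded weights and for length-biased data on the half-line.

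**MSC:** 62G07; 62C20; 46E35

**Keywords:** biased data; Sobolev spaces; minimax risk; length bias; normalizing constant

## 1 Introduction

Many sampling schemes favour some values over others. The variable of interest, with density $f$, is then not available. One observes instead i.i.d. variables $Y_1,\dots,Y_n$ with density

$$f^Y(x)=\frac{g(x)f(x)}{\mu(f)},\qquad \mu(f)=\int fg, \tag{1.1}$$

where the weight $g$ is known and $\mu(f)$ is not. The problem is to recover $f$.

The standard example is length bias [1], in which a fibre or a waiting time is selected with probability proportional to its length. Here $g(x)=x$ on $[0,\infty)$. This weight has a zero, is unbounded, and lives on an unbounded set.

In 1982, Vardi [2] studied maximum likelihood under length bias, and in 1991 Jones [3] studied kernel estimators. In 2004, Efromovich [4] showed that the bias enters the sharp $L_2$ risk through the factor $\mu(f)\int f/g$. In 2010, Chesneau [5] obtained $L_p$ rates over Besov balls by block thresholding. In 2013, Wang, Wang and Zhou [6] treated the spaces $W_r^N$ with $r<p$, for compactly supported $f$ and $0<g_1\le g\le g_2<\infty$. Their upper and lower bounds agree when $r<p/(2N+1)$, and differ by logarithmic factors otherwise.

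The two restrictions in [6] have been studied in neighbouring models. For direct observations, Juditsky and Lambert-Lacroix [7] and Goldenshluger and Lepski [8] found that unbounded support adds a tail zone to the zones of [9]; their upper bounds there carry logarithmic factors. In regression, Gaïffas [10] and Antoniadis, Pensky and Sapatinas [11] allowed the design density to have isolated zeros of prescribed order. In 2026, Zamolodtchikov [12] treated unbounded designs under a local mass condition, for Hölder smoothness at most one and up to logarithms.

In this paper we remove both restrictions and leave no logarithmic gap. Let $1\le r<p<\infty$, $N>d/r$ and $N'=N-d/r+d/p$. For every weight in the setting of Section 2.1, we prove that the minimax $L_p$ risk satisfies

$$R_n\sim\delta_n^{N'}+m_n, \tag{1.2}$$

with constants independent of $g$ and $n$ (Theorems 3.4 and 4.1). The quantities $\delta_n$ and $m_n$ are deterministic and are defined in Section 2.2. The first measures the difficulty of recovering $f$ up to a scalar factor. The second measures the difficulty of recovering that factor. It has no counterpart in regression, and it can stay bounded away from zero while the first tends to zero. Section 5 evaluates (1.2) in the main cases. We do not treat $p\le r$ or adaptation to unknown smoothness, and we make no claim about computation.

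Several tools come from earlier work. Estimating a Sobolev function by a multiscale fit, analysed through an interpolation inequality, is Nemirovski's idea [13]. Lemma 2.2 is a counting argument in the manner of Birman and Solomyak [14]. Lemma 2.3 resembles the Temlyakov property used in [15]. Lemma 3.1 follows the theory of linear functionals of Donoho and Liu [16] and Juditsky and Nemirovski [17]. Corollary 5.2 is analogous to the description of good sampling sets by their holes due to Krieg and Sonnleitner [18].

## 2 Preliminaries

### 2.1 Sobolev balls and weights

Let $\Omega$ be $\mathbb R^d$ or $[0,\infty)^d$. Throughout, $N$ is an integer, $1\le r<p<\infty$ and $N>d/r$. Put

$$s=N-\frac dr,\qquad N'=s+\frac dp,\qquad \theta=\frac{Nr}{p-r},\qquad \kappa=r(s+\theta)=p\theta-d .$$

For $E\subset\Omega$ let $|h|_{N,r,E}^r=\sum_{|\beta|=N}\int_E|\partial^\beta h|^r$, and omit $E$ when $E=\Omega$. Functions with $|h|_{N,r}<\infty$ are identified with their continuous versions.

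The weight is a measurable function $g:\Omega\to[0,\infty]$. We use the convention $0\cdot\infty=0$ and write $\nu(E)=\int_Eg$. Fix a $C^\infty$ density $f_*$ that is positive on $(0,1)^d$ and zero elsewhere.

**Condition (G)** $\mu(f_*)=1$.

The model is unchanged when $g$ is multiplied by a constant. So Condition (G) is only a normalization whenever $0<\nu([0,1]^d)<\infty$. We assume it throughout.

Put $f^*=\frac12(f_*+f_*^2/\|f_*\|_2^2)$. Fix constants

$$L\ge1+\max\{|f_*|_{N,r},|f^*|_{N,r}\},\qquad A\ge1+\|f_*\|_\infty/\|f_*\|_2^2 .$$

Then $\frac12\le\mu(f^*)\le A-1$ and $A\ge2$. The class and the minimax risk are

$$\mathcal F=\{f:\ f\text{ is a density on }\Omega,\ |f|_{N,r}\le L,\ 0<\mu(f)\le A\},\qquad R_n=\inf_{\hat f}\sup_{f\in\mathcal F}\mathbb E_f\|\hat f-f\|_p .$$

The bound on $\mu(f)$ is void if $g\le A$, and it is a moment condition if $g$ grows. Setting $g=\infty$ outside a cube gives the class of densities supported in that cube.

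We also use the convex set

$$\mathcal U=\Big\{u\ge0:\ |u|_{N,r}\le1,\ \int u(1+g)\le1\Big\}.$$

With $B=\max\{L,1+A\}$, we have $f/B\in\mathcal U$ for all $f\in\mathcal F$.

**Remark** We write $a\lesssim b$ if $a\le Cb$, and $a\sim b$ if $a\lesssim b\lesssim a$. Unless stated otherwise, constants depend only on $N,r,p,d,L,A$ and the fixed auxiliary functions.

### 2.2 Dyadic cubes and the rate

For $j\in\mathbb Z$, let $\mathcal D_j$ be the set of half-open dyadic cubes of side $2^{-j}$ in $\Omega$. We call $j$ their level. Let $\delta=2^{-J}$ with $J\ge0$, and put $\lambda=\delta^{N'p}$. For $j\le J$ define

$$\rho_j=2^{j-J},\qquad a_j=\delta^s\rho_j^{\theta},\qquad e_j=\rho_j^{\kappa}.$$

For $Q\in\mathcal D_j$ we write $a_Q,e_Q$ for $a_j,e_j$. For a set $S$ of cubes we write $e(S)=\sum_{Q\in S}e_Q$. The numbers $a_Q,e_Q$ lie in $(0,1]$ and satisfy

$$a_Q^r|Q|^{-sr/d}=e_Q,\qquad a_Q^p|Q|=\lambda e_Q . \tag{2.1}$$

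Thus a bump of height $a_Q$ on $Q$ uses about $e_Q$ of the Sobolev budget, and has $p$-th power loss about $\lambda e_Q$.

A cube of level at most $J$ is called *cheap* if

$$a_Q(|Q|+\nu(Q))\le e_Q .$$

Let $\mathcal C(\delta)$ be the set of cheap cubes. For $u\in\mathcal U$ put

$$u_Q=\inf_Qu,\qquad n_Q=na_Q\nu(Q),\qquad \omega_Q(u)=\Big(\frac{u_Q}{u_Q+a_Q}\Big)^{\lfloor n_Q\rfloor},$$

with $0^0=1$. The lower bound will plant a bump on $Q$, over the background $u$, with probability proportional to $\omega_Q(u)$.

**Definition 2.1** Let

$$Z_n(\delta)=\sup_{u\in\mathcal U}\sum_{Q\in\mathcal C(\delta)}e_Q\,\omega_Q(u),\qquad \delta_n=\max\{\delta=2^{-J},\ J\ge0:\ Z_n(\delta)\ge1\},$$

and

$$m_n=\sup\Big\{\int(u_1-u_2):\ u_1,u_2\in\mathcal U,\ n\Delta(u_1,u_2)\le1\Big\},\qquad \Delta(u_1,u_2)=\int\frac{(u_1-u_2)^2}{u_1+u_2}\,g .$$

The maximum exists. Indeed, Condition (G) gives $\nu([\frac14,\frac34]^d)\lesssim1$. So for small $\delta$ some cube of level $J$ is cheap and has $n_Q<1$, and this cube contributes $1$. Taking $u_2=0$ and $u_1$ a small multiple of $f_*$ shows that $m_n>0$.

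### 2.3 Auxiliary lemmas

Let $\operatorname{osc}(h,Q)=\inf_P\sup_Q|h-P|$, where $P$ ranges over the polynomials of degree less than $N$.

**Lemma 2.1** *For every dyadic cube $Q$,*

$$\operatorname{osc}(h,Q)\lesssim|Q|^{s/d}|h|_{N,r,Q}. \tag{2.2}$$

*Moreover, there is an integer $k=k(N,d)\ge1$ such that*

$$\sup_Q|h|\le2\max_{Q'}\inf_{Q'}|h|+3\operatorname{osc}(h,Q), \tag{2.3}$$

*where $Q'$ ranges over the dyadic subcubes of $Q$ lying $k$ levels below it.*

*Proof* Inequality (2.2) is the Bramble–Hilbert lemma in the supremum norm [19, Chapter 4].

By equivalence of norms, a polynomial $P$ of degree less than $N$ satisfies $\sup_Q|\nabla P|\le C|Q|^{-1/d}\sup_Q|P|$. Hence, for $k$ large, $|P|\ge\frac12\sup_Q|P|$ on a subcube $Q'$ whose closure contains a maximum point of $|P|$. Apply this to a best approximation of $h$. □

Applied to unit cubes, the lemma gives $\|u\|_\infty\lesssim1$ on $\mathcal U$. Hence $\|f\|_p\lesssim1$ on $\mathcal F$.

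**Lemma 2.2** *Let $|h|_{N,r}\le1$ and $\beta>0$. The cubes of level at most $J$ with $\operatorname{osc}(h,Q)>\beta a_Q$ satisfy $\sum e_Q\lesssim\beta^{-r}$.*

*Proof* By (2.1) and (2.2), each such cube has $e_Q\lesssim\beta^{-r}|h|_{N,r,Q}^r$. Take any finite family of them. Its minimal members are disjoint, so the sum over these is $\lesssim\beta^{-r}$. Every member contains a minimal one $Q'$, and $\sum_{Q\supset Q'}e_Q\le e_{Q'}/(1-2^{-\kappa})$. □

Fix $\chi\in C^\infty$ with $0\le\chi\le1$, supported in $[\frac18,\frac78]^d$ and equal to $1$ on $[\frac14,\frac34]^d$. Let $\chi_Q$ be its copy on $Q$. Then $\chi_Q=1$ on the concentric cube $Q^\circ$ of half the side. For a finite set $S$ of cubes of level at most $J$, put

$$H_S=\sum_{Q\in S}a_Q\chi_Q .$$

We write $\ominus$ for symmetric difference.

**Lemma 2.3** (i) *We have $|H_S|_{N,r}^r\lesssim e(S)$. If $S\subset\mathcal C(\delta)$, then also $\int H_S(1+g)\le e(S)$.*

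(ii) *There is a constant $k_0$ such that, if all levels in $S\cup S'$ are congruent modulo $k_0$, then $\|H_S-H_{S'}\|_p^p\gtrsim\lambda\,e(S\ominus S')$.*

*Proof* (i) The numbers $a_j2^{jN}$ grow geometrically. So for $|\beta|=N$ we have, pointwise,

$$|\partial^\beta H_S|^r\lesssim\sum_{Q\in S}a_Q^r|Q|^{-Nr/d}1_Q .$$

Integrate and use (2.1). The second claim follows from the definition of a cheap cube.

(ii) Choose $k_0$ with $2^{-\theta k_0}\le2^{-d-2}$. For $Q\in S\ominus S'$, let $G_Q$ be $Q^\circ$ with all smaller cubes of $S\ominus S'$ removed. These sets are disjoint. On $G_Q$ the larger cubes contribute at most $a_Q/2$, so $|H_S-H_{S'}|\ge a_Q/2$ there. With all sums taken over $S\ominus S'$,

$$\sum_Qa_Q^p|G_Q|\ge2^{-d}\sum_Qa_Q^p|Q|-\sum_R|R|\sum_{Q\supsetneq R}a_Q^p\ge2^{-d-1}\sum_Qa_Q^p|Q| .$$

Now use (2.1). □

We shall also use three known results.

**Lemma 2.4** (Bennett inequality [20]) *Let $\xi_i$ be independent and centred, with $|\xi_i|\le b$ and $\sum\mathbb E\xi_i^2\le v$. Then, for $t>0$,*

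$$\mathbb P\Big(\Big|\sum\xi_i\Big|\ge t\Big)\le2\exp\Big(-\frac t{2b}\ln\Big(1+\frac{bt}v\Big)\Big).$$

**Lemma 2.5** (Negative association [21]) *Let $(X_i)$ be a multinomial vector. If the functions $\psi_i\ge0$ are all nondecreasing or all nonincreasing, then $\mathbb E\prod\psi_i(X_i)\le\prod\mathbb E\psi_i(X_i)$.*

**Lemma 2.6** (Minimax theorem [22]) *Let $\Phi$ be a compact convex subset of a Hausdorff topological vector space, and let $\mathcal V$ be a convex set. If the real function $\Psi(\varphi,v)$ is convex and lower semicontinuous in $\varphi$ and concave in $v$, then $\min_\Phi\sup_{\mathcal V}\Psi=\sup_{\mathcal V}\min_\Phi\Psi$.*

## 3 Main results

The usual estimator of $1/\mu(f)$ is the sample mean of $1/g(Y_i)$, which may have infinite variance. We first find a substitute for $1/g$.

**Lemma 3.1** *There is a function $\varphi$ with $|\varphi|\le4nm_n$ such that, for all $u\in\mathcal U$,*

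$$\Big|\int u-\int u\varphi g\Big|\le m_n,\qquad \int u\varphi^2g\le4nm_n^2 .$$

*Proof* Every $u\in\mathcal U$ vanishes almost everywhere on $\{g=\infty\}$. We may therefore work on $\{g<\infty\}$, where $\nu$ is $\sigma$-finite. Put $b=4nm_n$, and let $\Phi$ be the ball of radius $b$ in $L_\infty(\nu)$ with the weak-star topology. For $(u_1,u_2)\in\mathcal U^2$ define

$$\Psi=\int(u_1-u_2)-\int(u_1-u_2)\varphi g+\frac1b\int(u_1+u_2)\varphi^2g .$$

This function is affine in $(u_1,u_2)$. Since $u_i\in L_1(\nu)$, it is convex and lower semicontinuous in $\varphi$.

Let $y=n\Delta(u_1,u_2)$. The choice $\varphi=b(u_1-u_2)/(2u_1+2u_2)$ gives $\Psi=\int(u_1-u_2)-m_ny$. If $y\le1$, this is at most $m_n$. If $y>1$, shrink the pair towards its midpoint by the factor $y^{-1/2}$. The new pair is allowed in the definition of $m_n$, so $\int(u_1-u_2)\le m_n\sqrt y$ and $\Psi\le0$.

By Lemma 2.6, a single $\varphi$ satisfies $\Psi\le m_n$ for all pairs. Take the pairs $(u,0)$ and $(0,u)$. □

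We now define the estimator. If $\delta_n=1$, put $\hat f_n=f_*$. Otherwise take $\delta=2\delta_n=2^{-J}$, so that $Z_n(\delta)<1$. Put

$$J_1=J-k,\qquad \gamma=2^{k\theta},\qquad K=\max\{B,\ 2A(4\gamma^2+r+1)\}.$$

The *test cubes* are the cheap cubes of level at most $J_1$. Let $P_n$ be the empirical measure of the sample. For a candidate $f\in\mathcal F$, the residual on $Q$ is

$$\xi_Q(f)=\mu(f)P_n(Q)-\int_Qfg .$$

A test cube is *discordant* for $f$ if $|\xi_Q(f)|\ge Ka_Q\nu(Q)$. Let $\bar\varphi$ be $n^{-1}\sum_i\varphi(Y_i)$, rounded to a nearest multiple of $m_n$. Define

$$V(f)=\sum_{Q\text{ discordant for }f}e_Q,\qquad U(f)=\frac{|\mu(f)\bar\varphi-1|}{m_n}.$$

The estimator is any $\hat f_n\in\mathcal F$ with

$$V(\hat f_n)+U(\hat f_n)\le1+\inf_{f\in\mathcal F}\{V(f)+U(f)\}. \tag{3.1}$$

The criterion depends on the data only through $\bar\varphi$ and the counts in $\mathcal D_{J_1}$. These take countably many values, so the choice can be made measurable.

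**Lemma 3.2** *For $f\in\mathcal F$ and $q\ge1$, we have $\mathbb E_f(V(f)+U(f))^q\le C_q$.*

*Proof* By Lemma 3.1, the variables $\mu(f)\varphi(Y_i)$ have mean within $Bm_n$ of $1$. They are bounded by $4Anm_n$, and their second moment is at most $4ABnm_n^2$. Lemma 2.4 then bounds all moments of $U(f)$. Rounding changes $U(f)$ by at most $A$.

Next we show that $\mathbb E_fV(f)\lesssim1$. Let $u=f/B\in\mathcal U$ and $b_Q=\sup_Qu$. The count $nP_n(Q)$ is binomial, with variance at most $nBb_Q\nu(Q)/\mu(f)$. Discordance means that it deviates from its mean by at least $Kn_Q/\mu(f)$. Since $\mu(f)\le A$, Lemma 2.4 gives, for $n_Q\ge1$,

$$\mathbb P_f(Q\text{ is discordant})\le2\,(1+a_Q/b_Q)^{-(4\gamma^2+r+1)n_Q}. \tag{3.2}$$

The probability is zero if $b_Q=0$. We divide the test cubes into three groups.

(i) Cubes with $n_Q<1$. Here $\omega_Q(u)=1$, so their total weight is at most $Z_n(\delta)<1$.

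(ii) Cubes with $n_Q\ge1$, $b_Q>0$ and $\operatorname{osc}(u,Q)\le b_Q/6$. By (2.3), there is a subcube $Q'$, lying $k$ levels below $Q$, with $u_{Q'}\ge b_Q/4$. Its level is at most $J$. It is cheap, because $a_{Q'}=\gamma a_Q$ and $e_{Q'}=2^{k\kappa}e_Q\ge\gamma e_Q$. Also $n_{Q'}\le\gamma n_Q$, so

$$\omega_{Q'}(u)\ge(1+4\gamma a_Q/b_Q)^{-\gamma n_Q}\ge(1+a_Q/b_Q)^{-4\gamma^2n_Q}.$$

The map $Q\mapsto Q'$ is injective. By (3.2), this group contributes at most $2Z_n(\delta)<2$ to $\mathbb E_fV(f)$.

(iii) Cubes with $n_Q\ge1$ and $\operatorname{osc}(u,Q)>b_Q/6$. Put $y_Q=6\operatorname{osc}(u,Q)/a_Q$. The right side of (3.2) is at most $2\min\{1,y_Q^{r+1}\}$. By Lemma 2.2, the cubes with $y_Q>2^{-i}$ have total weight $\lesssim2^{ir}$. So this group contributes $\lesssim\sum_{i\ge0}2^{ir}2^{-i(r+1)}\lesssim1$.

Finally, we bound the higher moments. Let $M_j^\pm$ be the number of test cubes of level $j$ with $\pm\xi_Q(f)\ge Ka_Q\nu(Q)$. Lemma 2.5 and monotone convergence give $\mathbb E_f\exp(M_j^\pm)\le\exp(2\mathbb E_fM_j^\pm)$. Hence

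$$(\mathbb E_f(M_j^\pm)^q)^{1/q}\le C_q(1+\mathbb E_fM_j^\pm).$$

By Minkowski's inequality,

$$(\mathbb E_fV(f)^q)^{1/q}\le2C_q\Big(\sum_{j\le J_1}e_j+\mathbb E_fV(f)\Big),$$

and the series is geometric. □

The next lemma is deterministic. Call a cube of level at most $J_1$ *large* for $h$ if $\inf_Q|h|>a_Q$.

**Lemma 3.3** *Let $|h|_{N,r}\le1$ and $W\ge1$. If the cubes that are large for $h$ satisfy $\sum e_Q\le W$, then*

$$\|h\|_p\lesssim\delta^{N'}W^{b},$$

*where $b\ge1$ depends only on $N,r,p,d$.*

*Proof* Let $l_j$ be the number of large cubes of level $j$, so that $\sum_je_jl_j\le W$. Let $v$ be the least positive integer with $2^{vd}>2^{k\kappa}W$, and put $I=J_1-v$. Then $2^{vd}\lesssim W$ and $l_{J_1}<2^{vd}$. Therefore

$$\inf_Q|h|\le a_{J_1}\qquad\text{for every }Q\in\mathcal D_I. \tag{3.3}$$

For $\tau>0$, let $j=j(\tau)$ be the largest $j\le I$ with $a_j\le\tau$. Define two sets:

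- $\Gamma_1(\tau)$ is the union of the cubes of $\mathcal D_{j-k}$ that contain some $Q'\in\mathcal D_j$ with $\inf_{Q'}|h|>\tau$;
- $\Gamma_2(\tau)$ is the union of the cubes $Q\in\mathcal D_{j-k}$ with $\operatorname{osc}(h,Q)>\tau$.

By (2.3), $\{|h|>5\tau\}\subset\Gamma_1(\tau)\cup\Gamma_2(\tau)$. Hence

$$\|h\|_p^p\lesssim\int_0^\infty p\tau^{p-1}\big(|\Gamma_1(\tau)|+|\Gamma_2(\tau)|\big)\,d\tau .$$

For $j<I$, (2.1) shows that the integral over $[a_j,a_{j+1})$ is

$$\lesssim\lambda e_j\big(l_j+\#\{Q\in\mathcal D_{j-k}:\operatorname{osc}(h,Q)>a_j\}\big).$$

By Lemma 2.2, the sum over $j<I$ is $\lesssim\lambda W$.

It remains to integrate over $\tau\ge a_I$. By (3.3), $\Gamma_1(\tau)$ is empty for $\tau\ge a_{J_1}$. So $\Gamma_1$ contributes

$$\lesssim a_{J_1}^p2^{-Id}l_I=2^{v\theta p}\lambda e_Il_I\le2^{v\theta p}\lambda W .$$

By (2.2) and $p>r$, the contribution of $\Gamma_2$ is at most

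$$\sum_{Q\in\mathcal D_{I-k}}|Q|\operatorname{osc}(h,Q)^p\lesssim2^{-IN'p}\sum_{Q\in\mathcal D_{I-k}}|h|_{N,r,Q}^p\lesssim2^{vN'p}\lambda .$$

Since $2^v\lesssim W^{1/d}$, the lemma follows. □

**Theorem 3.4** *Let $1\le r<p<\infty$ and $N>d/r$, and let $L,A$ be as in Section 2.1. For every weight satisfying Condition (G) and every $n\ge1$,*

$$\sup_{f\in\mathcal F}\mathbb E_f\|\hat f_n-f\|_p\lesssim\delta_n^{N'}+m_n .$$

*The constant does not depend on $g$ or $n$.*

*Proof* The case $\delta_n=1$ is trivial. Otherwise, let $f$ be the true density and put $\Xi=1+V(f)+U(f)$. By (3.1), $V(\hat f_n)+U(\hat f_n)\le\Xi$.

Label the pair $\{f,\hat f_n\}$ as $\{f_1,f_2\}$ so that $\tau=\mu(f_2)/\mu(f_1)\le1$, and put

$$h=\frac{\tau f_1-f_2}{2K}.$$

Then $|h|_{N,r}\le1$ and $\int|h|(1+g)\le1$. We bound the total weight of the cubes that are large for $h$.

First let $Q$ be a test cube that is discordant for neither density. The empirical measure cancels in the identity

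$$2K\int_Qhg=\xi_Q(f_2)-\tau\xi_Q(f_1).$$

Hence $|\int_Qhg|<a_Q\nu(Q)$. Since $h$ is continuous and $Q$ is connected, $Q$ is not large. So the large cheap cubes have total weight at most $2\Xi$.

Now consider the large cubes that are not cheap. At any point $x$, the heights $a_Q$ of the large cubes containing $x$ are distinct terms of a geometric progression, all less than $|h(x)|$. The total weight of these cubes is therefore at most

$$\sum_{Q\text{ large}}a_Q\int_Q(1+g)\le\frac1{1-2^{-\theta}}\int|h|(1+g)\lesssim1 .$$

Lemma 3.3 now gives $\|h\|_p\lesssim\delta^{N'}\Xi^b$. Moreover,

$$1-\tau=\tau(\mu(f_1)\bar\varphi-1)-(\mu(f_2)\bar\varphi-1)\le2m_n\Xi .$$

Therefore

$$\|\hat f_n-f\|_p\le2K\|h\|_p+(1-\tau)\|f_1\|_p\lesssim(\delta_n^{N'}+m_n)\,\Xi^b .$$

Take expectations and apply Lemma 3.2. □

## 4 Optimality

We now show that both terms in Theorem 3.4 are necessary for every weight. The proof adapts the methods of Assouad and Le Cam; see [23, Chapter 2]. We write $\mathbb P_f$ for the law of the whole sample.

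**Theorem 4.1** *Under the assumptions of Theorem 3.4,*

$$R_n\gtrsim\delta_n^{N'}+m_n ,$$

*with a constant that does not depend on $g$ or $n$.*

*Proof* Let $0<\eta\le1/32$ be a sufficiently small constant.

(i) *A family of densities.* Put $\delta=\delta_n$. Choose $u\in\mathcal U$ and a finite set of cheap cubes with $\sum e_Q\omega_Q\ge\frac12$, where $\omega_Q=\omega_Q(u)>0$.

Let $E_1=(\frac1{16},\frac18)^d$ and $E_2=(\frac12,\frac9{16})^d$. A dyadic cube that meets both sets has the form $[0,2^i)^d$ with $i\ge0$, and then $\chi_Q=0$ on $E_1$. Thus every $\chi_Q$ vanishes on $E_1$ or on $E_2$.

Splitting our finite set into $2k_0$ classes, we find a subset $\mathcal A$ with three properties. Its levels are congruent modulo $k_0$, its bumps all vanish on the same set $E_i$, and

$$z:=\sum_{Q\in\mathcal A}e_Q\omega_Q\ge\frac1{4k_0}.$$

Let $\mathcal S=\{S\subset\mathcal A:e(S)\le2\}$. For $S\in\mathcal S$ put

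$$w_S=f_*+\eta u+\eta H_S,\qquad c_S=\int w_S\in[1,2],\qquad f_S=w_S/c_S .$$

By Lemma 2.3(i), $f_S\in\mathcal F$ if $\eta$ is small. Write $\mathbb P_S=\mathbb P_{f_S}$.

On $E_i$ we have $f_S-f_{S'}=(c_S^{-1}-c_{S'}^{-1})(f_*+\eta u)$ and $f_*\gtrsim1$. Hence $|c_S-c_{S'}|\lesssim\|f_S-f_{S'}\|_p$. Also

$$\eta(H_S-H_{S'})=c_S(f_S-f_{S'})+(c_S-c_{S'})f_{S'} .$$

By Lemma 2.3(ii), and since $e(S\ominus S')\le4$,

$$\|f_S-f_{S'}\|_p\gtrsim\delta^{N'}e(S\ominus S')^{1/p}\gtrsim\delta^{N'}e(S\ominus S'). \tag{4.1}$$

(ii) *Adding one bump.* Let $Q\notin S$ and $S\cup\{Q\}\in\mathcal S$. We claim that, for every event $G$,

$$\mathbb P_{S\cup\{Q\}}(G)\ge\tfrac12\quad\Longrightarrow\quad\mathbb P_S(G)\ge\omega_Q/4 . \tag{4.2}$$

Put $v=\eta a_Q\chi_Q$, $\sigma_0=\int w_Sg$ and $\sigma_1=\sigma_0+\int vg$. By Condition (G), $\sigma_0\ge1$.

Suppose first that $n_Q<1$. The laws of one observation differ in total variation by at most $\int vg\le\eta/n$. So the laws of the sample differ by at most $\eta$, and (4.2) holds.

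Suppose next that $n_Q\ge1$. We use $\ln(\sigma_1/\sigma_0)\ge\sigma_1^{-1}\int vg$ and $w_S\ln(1+v/w_S)\le v$. The Kullback–Leibler divergence of $\mathbb P_{S\cup\{Q\}}$ from $\mathbb P_S$ then satisfies

$$\begin{aligned}\mathrm{KL}&\le\frac n{\sigma_1}\int\Big[(w_S+v)\ln\Big(1+\frac v{w_S}\Big)-v\Big]g\le n\int v\ln\Big(1+\frac v{w_S}\Big)g\\&\le\eta\,n_Q\ln\Big(1+\frac{a_Q}{u_Q}\Big)\le\frac12\ln\frac1{\omega_Q}.\end{aligned}$$

The data processing inequality gives $\mathrm{KL}\ge\mathbb P_{S\cup\{Q\}}(G)\ln(1/\mathbb P_S(G))-\ln2$. This proves (4.2).

(iii) *The first term.* Given an estimator $\hat f$, let $\hat S\in\mathcal S$ minimize $\|\hat f-f_S\|_p$. By (4.1),

$$\|\hat f-f_S\|_p\gtrsim\delta^{N'}e(\hat S\ominus S)\qquad\text{for all }S\in\mathcal S .$$

Draw a random subset of $\mathcal A$ by including each $Q$ independently with probability

$$\pi_Q=\frac{\omega_Q}{4\max\{1,z\}}.$$

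Its expected weight is at most $\frac14$. Let $\Pi_Q$ be the law of this subset with $Q$ removed. By Markov's inequality, $\Pi_Q\{e(S)\le1\}\ge\frac34$. If $e(S)\le1$, then both $S$ and $S\cup\{Q\}$ lie in $\mathcal S$. Averaging over the random subset gives

$$\max_{S\in\mathcal S}\mathbb E_S\,e(\hat S\ominus S)\ge\sum_{Q\in\mathcal A}e_Q\sum_{S:\,e(S)\le1}\Pi_Q(S)\Big[(1-\pi_Q)\mathbb P_S(Q\in\hat S)+\pi_Q\mathbb P_{S\cup\{Q\}}(Q\notin\hat S)\Big].$$

By (4.2) with $G=\{Q\in\hat S\}$, each bracket is at least $\pi_Q/2$. The right side is therefore at least $\frac3{32}\min\{1,z\}$. Hence $R_n\gtrsim\delta_n^{N'}$.

(iv) *The second term.* Choose $u_1,u_2\in\mathcal U$ with $n\Delta(u_1,u_2)\le1$ and $\int(u_1-u_2)\ge m_n/2$. For $f_0\in\{f_*,f^*\}$ put

$$w_i=f_0+\eta u_i,\qquad c_i=1+\eta\int u_i,\qquad f_i=w_i/c_i\in\mathcal F .$$

We have $\int w_ig\ge\frac12$ and $\int(\sqrt{w_1}-\sqrt{w_2})^2g\le\eta/n$. Normalizing $\sqrt{w_ig}$ in $L_2$ gives

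$$\int\Big(\sqrt{f_1^Y}-\sqrt{f_2^Y}\Big)^2\le\frac{8\eta}n .$$

So $\mathbb P_{f_1}$ and $\mathbb P_{f_2}$ differ in total variation by at most $\sqrt{8\eta}\le\frac12$. Le Cam's two-point bound yields $R_n\gtrsim\|f_1-f_2\|_p$. Now

$$c_1(f_1-f_2)=\eta(u_1-u_2)-(c_1-c_2)f_2 .$$

For the two choices of $f_0$, the right sides differ by $(c_1-c_2)(f_*-f^*)/c_2$. This function has $L_p$ norm $\gtrsim m_n$. Hence one of the two choices gives $\|f_1-f_2\|_p\gtrsim m_n$. □

Theorems 3.4 and 4.1 together prove (1.2).

## 5 Explicit rates

We keep the assumptions of Section 2.1. Put

$$p_0=\frac{r(2N+d)}{Nr+d},\qquad p_1=\frac{r(2N+d)}d .$$

Then $p<p_1$ if and only if $2\theta>d$. In that case we put

$$\alpha=\frac{p\theta}{2\theta-d}=\frac{Npr}{r(2N+d)-dp}.$$

We have $\alpha>\frac12$, and $\alpha<1$ if and only if $p<p_0$.

Write $T=n\delta^{2s+d}$ and $g_Q=\nu(Q)/|Q|$. For $Q\in\mathcal D_j$,

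$$t_Q:=n_Qa_Q=T\rho_j^{2\theta-d}g_Q,\qquad e_Q=\delta^{-d}\rho_j^{p\theta}|Q| . \tag{5.1}$$

A cube is cheap exactly when $a_Q^{p-1}\ge\lambda(1+g_Q)$. So cheap cubes occupy $\lesssim\ln(2/\delta)$ levels.

Bernoulli's inequality and $\|u\|_\infty\lesssim1$ give the following bounds, for every integer $q\ge1$:

$$\omega_Q(u)\ge\exp(-t_Q/u_Q)\quad\text{if }u_Q>0, \tag{5.2}$$

$$\omega_Q(u)\le\Big(1+\frac{t_Q}{2qu_Q}\Big)^{-q}\quad\text{if }n_Q\ge q, \tag{5.3}$$

$$\omega_Q(u)\le\frac{4u_Q}{t_Q}\exp(-ct_Q)\quad\text{if }n_Q\ge2. \tag{5.4}$$

We shall also use $\sum_{Q\in\mathcal D_j}u_Q|Q|\le1$.

The first result identifies an $L_p$ counterpart of Efromovich's coefficient of difficulty [4].

**Proposition 5.1** (i) *For every weight and all large $n$, $\delta_n\gtrsim(\ln n/n)^{1/(2s+d)}$.*

(ii) *Let $p<p_1$ and $D(g)=\sup_{u\in\mathcal U}(\int(u/g)^\alpha)^{1/\alpha}\in(0,\infty]$, where $0/0=0$. Then*

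$$\delta_n^{N'}\lesssim\Big(\frac{D(g)}n\Big)^{\frac N{2N+d}},\qquad \liminf_{n\to\infty}n^{\frac N{2N+d}}\delta_n^{N'}\gtrsim D(g)^{\frac N{2N+d}} .$$

*Proof* (i) Take $u=cf_*$. At least half of the cubes of level $J$ in $[\frac14,\frac34]^d$ have $g_Q\lesssim1$, and these are cheap when $\delta$ is small. By (5.2), $Z_n(\delta)\gtrsim\delta^{-d}\exp(-CT)$. This exceeds $1$ when $n$ is large and $T$ is a small multiple of $\ln n$.

(ii) Put $\zeta=2s+d+d/\alpha=N'(2N+d)/N$, so that $\delta^dT^\alpha=(n\delta^\zeta)^\alpha$. Let $y=(D(g)/(n\delta^\zeta))^\alpha$, and fix an integer $q>\alpha$.

By (5.1), (5.3) and Jensen's inequality, the cheap cubes with $n_Q\ge q$ contribute to $Z_n(\delta)$ at most

$$\sup_{u\in\mathcal U}\ \delta^{-d}\int_{\{u>0\}}\sum_j\rho_j^{p\theta}\Big(1+\frac{T\rho_j^{2\theta-d}g}{2qu}\Big)^{-q}\lesssim y .$$

Let $\Sigma$ be the total weight of the remaining cheap cubes. Choose a finite set $S$ of them with $\frac12\min\{1,\Sigma\}\le e(S)\le2$. By Lemma 2.3(i), $cH_S\in\mathcal U$. Also $H_S^\alpha\gtrsim\sum_Sa_Q^\alpha1_{Q^\circ}$. Jensen's inequality and $n_Q<q$ then give

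$$D(g)^\alpha\gtrsim\sum_S|Q|\Big(\frac{a_Q}{g_Q}\Big)^\alpha\gtrsim\sum_S|Q|\,(n|Q|a_Q^2)^\alpha=\delta^dT^\alpha e(S).$$

So $\min\{1,\Sigma\}\lesssim y$. Thus $Z_n(\delta)<1$ when $y$ is below a fixed constant. This proves the upper bound.

For the converse, let $\delta=2\delta_n$, and suppose that $n\delta^\zeta\le b$ along a subsequence. There $\delta\to0$ and $Z_n(\delta)<1$. Also $T\to\infty$ by (i), and $T\le b\delta^{-d/\alpha}$.

Fix $u\in\mathcal U$. The weight is locally integrable on the open set $\{u>0\}$. Let $x$ be a Lebesgue point of $g$ in this set, and let $g'>g(x)$. Choose $j\le J$ with $T\rho_j^{2\theta-d}\sim u(x)/g'$, and let $Q\in\mathcal D_j$ contain $x$.

Since $p\theta>d$, the bound on $T$ gives $j\to\infty$. Hence $u_Q\to u(x)$ and $g_Q\to g(x)$. Furthermore, $a_j\to0$, while

$$a_j^p/\lambda=\delta^{-d}\rho_j^{p\theta}\gtrsim b^{-\alpha}(u(x)/g')^\alpha .$$

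So $Q$ is eventually cheap, and $\omega_Q(u)\gtrsim1$ by (5.2). It follows that

$$\liminf\ \delta^dT^\alpha\sum_{Q\in\mathcal C(\delta),\,Q\ni x}\frac{e_Q\omega_Q(u)}{|Q|}\gtrsim\Big(\frac{u(x)}{g'}\Big)^\alpha .$$

Let $g'\downarrow g(x)$ and apply Fatou's lemma. We obtain $\int(u/g)^\alpha\lesssim b^\alpha$, and hence $D(g)\lesssim b$. □

We next decide for which weights estimation is possible at all. Call a dyadic cube of any level *$\varepsilon$-light* if $g_Q\le\varepsilon$. With $1/r+1/r'=1$, put

$$\Lambda(\varepsilon)=\big\|\big(|Q|^{1+s/d}\big)_{Q\ \varepsilon\text{-light}}\big\|_{\ell_{r'}} .$$

**Corollary 5.2** *We have $R_n\to0$ if and only if $\Lambda(\varepsilon)\to0$ as $\varepsilon\to0$. For $r>1$, this holds if and only if every cube has positive $\nu$-measure and $\Lambda(\varepsilon)<\infty$ for some $\varepsilon>0$.*

*Proof* *Necessity.* Take finitely many $(1/n)$-light cubes for which the above norm is at least $\frac12\min\{1,\Lambda(1/n)\}$. Keep only the maximal ones. This loses a constant factor, because $1+s/d>1$.

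Put $u=\sum c_Q|Q|^{s/d}\chi_Q$. By duality, we can choose $c_Q\ge0$ so that $|u|_{N,r}\le1$ and $\int u\gtrsim\min\{1,\Lambda(1/n)\}$. Lightness gives $\int ug\lesssim n^{-1}\int u$. Scale $u$ down, if necessary, so that $\int u$ is at most a small constant. Then $u\in\mathcal U$ and $n\Delta(u,0)\le1$. Hence

$$m_n\gtrsim\min\{1,\Lambda(1/n)\}.$$

*Sufficiency.* Suppose that $\Lambda(\varepsilon)<\infty$. Replace each $\varepsilon$-light cube by its ancestor $k+1$ levels up, and let $\mathcal R$ be the set of maximal cubes so obtained. By maximality, no subcube lying $k$ levels below a cube $R\in\mathcal R$ is light.

Let $h=u_1-u_2$, with $u_1,u_2$ as in the definition of $m_n$. By Lemma 2.1, for $R\in\mathcal R$,

$$\int_R|h|\lesssim\varepsilon^{-1}\int_R|h|g+|R|^{1+s/d}|h|_{N,r,R}.$$

Outside $\bigcup\mathcal R$, Lebesgue differentiation gives $g\ge\varepsilon$ almost everywhere on $\{h\ne0\}$. The Cauchy–Schwarz inequality gives $\int|h|g\le(2/n)^{1/2}$. Summing over $\mathcal R$ with Hölder's inequality, we obtain

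$$m_n\lesssim\varepsilon^{-1}n^{-1/2}+\Lambda(\varepsilon).$$

So $m_n\to0$ if $\Lambda(\varepsilon)\to0$.

The same hypothesis implies that $\inf_{Q\in\mathcal D_j}\nu(Q)>0$ for each $j$. For fixed $\delta$, only finitely many levels contain cheap cubes. So (5.4) gives $Z_n(\delta)\to0$, and hence $\delta_n\to0$.

The last assertion follows from dominated convergence. □

For example, let $g(x)$ be proportional to $|\sin\pi x|$ on $\mathbb R$. Then $\inf_{\mathcal D_j}\nu(Q)>0$ for each $j$, so $\delta_n\to0$. But for every $\varepsilon$ there are infinitely many $\varepsilon$-light cubes of one size. If $r>1$, no estimator is uniformly consistent, because a fixed amount of mass can be hidden near the zeros of $g$. If $r=1$, then $R_n\to0$.

In the next two corollaries $n\to\infty$, and constants may depend on $g$.

**Corollary 5.3** *Let $0<g_1\le g\le g_2<\infty$ on $\Omega$. Then*

$$R_n\sim\begin{cases}n^{-\vartheta},& p<p_0,\\ n^{-\frac N{2N+d}},& p_0\le p<p_1,\\ (\ln n/n)^{\frac{N'}{2s+d}},& p\ge p_1,\end{cases}\qquad \vartheta=\frac{1-1/p}{1+\frac dN(1-\frac1r)} .$$

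*Suppose instead that the bounds on $g$ hold on a cube containing $[0,1]^d$, and that $g=\infty$ elsewhere. Then the second rate holds for all $p<p_1$, and the third for $p\ge p_1$.*

*Proof* The Cauchy–Schwarz inequality gives $m_n\le(2/(ng_1))^{1/2}$, which is negligible in every case.

We have $D(g)<\infty$ if $\alpha\ge1$, and for every $\alpha$ in the compactly supported case. So Proposition 5.1(ii) gives the second rate.

Let $p\ge p_1$. Then $n_Q\ge t_Q\ge g_1T$. If $g_1T\ge2$, (5.1) and (5.4) give $Z_n(\delta)\lesssim\delta^{-d}\exp(-cT)$. Together with Proposition 5.1(i), this gives the third rate.

Finally let $p<p_0$, so that $p-2+d/\theta<0$ and $\theta>d$. Put $\bar a=\lambda^{1/(p-1)}$ and $y=n\delta^{N'/\vartheta}$. Cheap cubes have $a_Q\ge\bar a$, and direct substitution gives

$$n_Q\sim n|Q|a_Q=y\,(a_Q/\bar a)^{1-d/\theta}.$$

If $y$ is a large constant or more, (5.4) yields

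$$Z_n(\delta)\lesssim y^{-1}\sum_{j:\,a_j\ge\bar a}(a_j/\bar a)^{p-2+d/\theta}\lesssim y^{-1}.$$

If $y$ is a small constant, there is a level with $a_j\sim\bar a$ on which every cube is cheap and has $n_Q<1$. Then $Z_n(\delta)=\infty$. Hence $\delta_n^{N'}\sim n^{-\vartheta}$. □

**Corollary 5.4** (Length bias) *Let $d=1$, $\Omega=[0,\infty)$, and let $g(x)$ be proportional to $x$. Then*

$$R_n\sim\begin{cases}n^{-\frac N{2N+1}},& p<p_0,\\ (\ln n/n)^{\frac N{2N+1}},& p=p_0,\\ n^{-\frac{N'}{2s+2}},& p>p_0.\end{cases}$$

*Proof* Split $\int|u_1-u_2|$ at $x=1/n$, and apply the Cauchy–Schwarz inequality on $[1/n,\infty)$. This gives $m_n\lesssim(\ln n/n)^{1/2}$, which is negligible.

If $p<p_0$, then $\frac12<\alpha<1$. By Hölder's inequality,

$$\int\Big(\frac ux\Big)^\alpha\lesssim\int_0^1x^{-\alpha}\,dx+\Big(\int ux\Big)^\alpha\Big(\int_1^\infty x^{-\frac{2\alpha}{1-\alpha}}\,dx\Big)^{1-\alpha}\lesssim1 .$$

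So $D(g)<\infty$, and Proposition 5.1(ii) applies.

Let $p\ge p_0$, and put $T_1=n\delta^{2s+2}$. The $i$-th interval of level $j$ has $t_Q\sim y_ji$, where $y_j=T_1\rho_j^{2\theta-2}$. We have $\omega_Q(u)\lesssim\min\{1,t_Q^{-2}\}$. This follows from (5.3) if $n_Q\ge2$, and from $t_Q<2$ otherwise. Summing over $i$ gives

$$Z_n(\delta)\lesssim T_1^{-1}\sum_j\rho_j^{\,p\theta-2\theta+1},$$

where $j$ runs over the levels that contain cheap cubes. The exponent is positive if $p>p_0$ and zero if $p=p_0$. Hence $\delta_n^{2s+2}\lesssim1/n$ in the first case, and $\delta_n^{2s+2}\lesssim\ln n/n$ in the second.

For the reverse bounds, fix $u\in\mathcal U$ with $u\gtrsim1$ on $[0,1]$. If $T_1$ is a small constant, (5.2) shows that the first two intervals of level $J$ contribute at least $1$. This settles the case $p>p_0$.

Let $p=p_0$, so that $y_j=T_1e_j$ and $N'/(2s+2)=N/(2N+1)$. Take $T_1\sim c_0\ln n$ with $c_0$ small. For a small fixed $\epsilon>0$, consider the levels with $\delta^\epsilon\le\rho_j\le T_1^{-1/\kappa}$. There are $\gtrsim\ln n$ of them. On each, the intervals with $i\le1/y_j$ lie in $[0,1]$, are cheap, and have $\omega_Q(u)\gtrsim1$. Each such level contributes $\gtrsim e_j/y_j=1/T_1$. Thus $Z_n(\delta)\gtrsim1/c_0$, which exceeds $1$ if $c_0$ is small enough. □

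These results compare with earlier work as follows.

(i) For compactly supported densities and $d=1$, Corollary 5.3 shows that the lower bounds stated in [6] are the exact rates. The extra logarithms in the upper bounds of [6] can be removed, both for $r>p/(2N+1)$ and for $r=p/(2N+1)$.

(ii) On the whole space, the three exponents in Corollary 5.3 are those found in [8] for direct observations. No logarithm occurs in the tail zone or on its boundary $p=p_0$.

(iii) Under length bias, the zero of the weight slows the classical rate $n^{-N/(2N+1)}$ exactly when $p\ge p_0$. If $r\ge2$, then $p>p_0$ always holds, and the rate is $n^{-(N-1/r+1/p)/(2N-2/r+2)}$ with no logarithmic factor.
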